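# The Efficiency Cost of Pairwise Pricing in Large Double Auction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Double Auction with Budget Constraints (DABC) model prices each trade at a weighted average of that trade's own bid and ask. Its efficiency under strategic bidding has been argued by reference to the uniform-price $k$-double auction, whose relative inefficiency is $O(1/m^2)$ with $m$ bidders per side. This study shows that this rate does not carry over.

The setting has identical goods, one unit and one sealed price per bidder, and non-binding spending limits. Assume independent private values with continuous positive densities, a weight $0<k<1$, and random pairing of the winners. Then every Bayes–Nash equilibrium loses at least $L-o(1)$ in expected gains from trade, where $L>0$ is explicit. Every symmetric equilibrium with trade loses $L+o(1)$, and such equilibria exist on fine price grids. On these grids, the best attainable relative inefficiency is therefore $\Theta(1/m)$, with a known leading constant. For correlated private values, markets of every size are constructed in which pairwise pricing loses more than 10% of the gains from trade in every equilibrium, under any clearing algorithm.

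**Keywords:** Double Auction; Pairwise Pricing; Bayes–Nash Equilibrium; Rate of Convergence; Market Design.

## 1 Introduction

An electronic market maximizes the surplus that its participants report, but their welfare depends on their true values. The pricing rule determines how far these two quantities diverge.

Özer (2019) introduced the DABC model for secondhand markets. Its winner determination problem (WDP) selects trades of maximum reported surplus. A trade between a bid $b$ and an ask $a$ takes place at the price $kb+(1-k)a$. Özer notes that this rule is not truthful, argues from the literature on the $k$-double auction ($k$-DA) that the resulting inefficiency should shrink rapidly, and leaves a detailed economic analysis as future work.

That literature, however, concerns a *uniform* price set by the marginal reports. There, a bidder affects her own price only when she is marginal. Under the *pairwise* rule of the DABC model, she affects it whenever she trades.

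This study measures the effect of that difference in a thick market for identical goods, with one sealed price per bidder and non-binding spending limits. Three results are proved.

1. **Lower bound (Theorem 1).** With independent private values, continuous positive densities, $0<k<1$ and randomly paired winners, every equilibrium loses at least $L-o(1)$ in expected gains from trade. This includes mixed and asymmetric equilibria. The corresponding loss under uniform pricing is $O(1/m)$.
2. **Tightness (Proposition 1 and Theorem 2).** In the same setting, every symmetric equilibrium with trade loses $L+o(1)$. Such equilibria exist on sufficiently fine price grids.
3. **Failure of convergence (Theorem 3).** For every $k\in[0,1]$, there are markets of every size, with correlated private values, in which every equilibrium loses more than 10%. This holds for any rule that selects and pairs the winners. Uniform pricing has a fully efficient equilibrium in the same markets.

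Section 2 reviews related work. Section 3 introduces the market through an example, and Section 4 formulates it. Sections 5, 6 and 7 prove the three results in turn. Section 8 concludes.

## 2 A Brief Review of Convergence in Double Auctions

Chatterjee and Samuelson (1983) studied the bilateral $k$-DA, in which uniform and pairwise pricing coincide. Myerson and Satterthwaite (1983) showed that some inefficiency is unavoidable in bilateral trade. Gresik and Satterthwaite (1989) bounded the rate at which optimal mechanisms remove it as the market grows.

The closest earlier result is due to Rustichini et al. (1994). For independent private values with continuous positive densities, every symmetric equilibrium of the uniform-price $k$-DA that uses undominated strategies and has trade has relative inefficiency $O(1/m^2)$. Satterthwaite and Williams (2002) showed that no individually rational, budget-balanced mechanism has a faster worst-case rate. Cripps and Swinkels (2006) extended the asymptotic efficiency of uniform pricing to asymmetric and correlated environments.

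For one-sided discriminatory auctions, Swinkels (1999) gave conditions for asymptotic efficiency. Jackson and Kremer (2002) showed that the pricing rule can continue to matter when a positive fraction of the bidders win. Jantschgi et al. (2022) studied large double auctions with transaction costs, and showed that costs which a trader can influence encourage her to guess the clearing price. Pairwise pricing creates the same incentive. These works do not determine its equilibrium rate of convergence.

The proofs below use the envelope formula of Myerson (1981) and the budget-balance argument of Myerson and Satterthwaite (1983). The normal approximation of an efficient market is also standard; see Muir and Borovkov (2016). The idea of modifying a game to exclude its no-trade equilibrium is taken from Jackson and Swinkels (2005).

## 3 The Market

Each of $m$ sellers offers one copy of the same good. Each of $m$ buyers submits one DABC bid that lists all copies at a common price, with purchase limit one. Reports are sealed, and spending limits do not bind.

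For example, let the bids be $0.9,0.7,0.3$, let the asks be $0.1,0.5,0.8$, and let $k=1/2$. The WDP selects the two highest bids and the two lowest asks. One pairing gives prices $0.5$ and $0.6$, and the other gives $0.7$ and $0.4$. Both pairings are optimal. The uniform-price $k$-DA would charge $0.6$ in both trades.

In general, sort the $2m$ reports. At equal prices, place bids above asks and break the remaining ties at random. The *winners* are the buyers among the highest $m$ reports and the sellers among the lowest $m$. Both groups have the same size $Q$, and every pairing of them is an optimal WDP solution of maximum cardinality.

Until Section 7, the pairing is uniformly random. The WDP makes this selection if its remaining ties are resolved by infinitesimal, independent, identically and continuously distributed terms attached to the buyer–copy pairs.

## 4 Formulation of the Bidding Game

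Buyers' values and sellers' costs are independent, with distributions $F$ and $G$, respectively. The densities $f$ and $g$ are continuous and positive on $[0,1]$. The weight $k\in(0,1)$ is fixed. A winning buyer receives her value minus the price, and a winning seller receives the price minus her cost.

The admissible reports form either the grid $\{0,\eta,2\eta,\ldots,1\}$, where $\eta=o(1/m)$, or the interval $[0,1]$. In the latter case, put $\eta=m^{-2}$. Write $x^+=\min\{x+\eta,1\}$. A bid of $1$ and an ask of $0$ always win. A bid of $0$ and an ask of $1$ guarantee nonnegative payoffs.

An *equilibrium* is a profile of possibly mixed strategies in which almost every type of every bidder plays optimally. It is *symmetric* if bidders on the same side use the same strategy, and it *has trade* if $\mathbb EQ>0$.

Let $W$ be the expected true gains from trade, and let $W^*=\Theta(m)$ be their value under the efficient allocation. The *loss* is $W^*-W$, and the *relative inefficiency* is $(W^*-W)/W^*$.

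The map $x\mapsto1-x$ exchanges buyers with sellers and $k$ with $1-k$. Statements obtained in this way are said to follow *by reflection*.

### 4.1 The Loss Constant

Define the competitive price $p$ and volume $q$ by $1-F(p)=G(p)=q$. Put

$$
w=\frac{f(p)}{f(p)+g(p)},\qquad
\gamma=\frac{q(1-q)}{f(p)+g(p)},\qquad
\sigma=\frac{\sqrt{2q(1-q)/m}}{f(p)+g(p)}.
$$

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define $\theta,z_0,\kappa$ by

$$
\theta=wk+(1-w)(1-k),\qquad
\Phi(z_0)=\frac{(1-w)(1-k)}{\theta},\qquad
\kappa=\frac{\theta\varphi(z_0)}{w(1-w)}.
$$

Finally, set

$$
P^*(z)=\frac1\theta\left[\frac{\varphi(z_0)-\varphi(z)}{\Phi(z)-\Phi(z_0)}+(2w-1)\kappa\right], \tag{1}
$$

$$
V^*(z)=\frac{1}{\varphi(z)}\frac{d}{dz}\Big[\Phi(z)\big(kP^*(z)-\kappa\big)\Big],\qquad
C^*(z)=\frac{z-wV^*(z)}{1-w}, \tag{2}
$$

$$
L=\frac{\gamma w}{1-w}\,\mathbb E\big(V^*(Z)-Z\big)^2
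=\gamma\Big(w\,\mathbb EV^*(Z)^2+(1-w)\,\mathbb EC^*(Z)^2-1\Big). \tag{3}
$$

The singularity in (1) is removable. Differentiation shows that $V^*(z)=O(1+|z|)$ and that $V^*$ has a finite limit as $z\to-\infty$. Hence $0<L<\infty$.

Informally, when the efficient clearing price is $p+\sigma z$, the marginal report is $p+\sigma P^*(z)$. The marginal buyer has value $p+\sigma V^*(z)$, and the marginal seller has cost $p+\sigma C^*(z)$. Efficiency would require $V^*=C^*$. Table 1 shows how they differ.

**Table 1:** Rounded values for uniform distributions and $k=1/2$.

| $z$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $P^*$ | −1.45 | −0.92 | 0 | 0.92 | 1.45 |
| $V^*$ | −1.46 | −1.01 | −0.17 | 0.99 | 2.54 |
| $C^*$ | −2.54 | −0.99 | 0.17 | 1.01 | 1.46 |

### 4.2 Payments and Loss

Fix an equilibrium. Let $X_i(v)$ be the winning probability of buyer $i$ with value $v$, and let $U_i(v)$ be the supremum of her payoffs. The function $U_i$ is convex, vanishes at zero, and has subgradient $X_i(v)$ almost everywhere. Thus

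$$
U_i(v)=\int_0^vX_i(y)\,dy. \tag{4}
$$

Her expected payment is $vX_i(v)-U_i(v)$. Consequently, the expected total payment $\Pi$ satisfies, for every $y\in[0,1]$,

$$
\Pi-y\,\mathbb EQ=\sum_i\int_0^1\big(X_i(v)-\mathbf 1_{v>y}\big)\big[(v-y)f(v)-(1-F(v))\big]\,dv. \tag{5}
$$

Write $e_i(v)=X_i(v)-\mathbf 1_{v>p}$, extended by zero outside $[0,1]$. Define

$$
\Delta=\sum_i\int|e_i|f\,dv+\text{sellers' term},\qquad
\Lambda=\sum_i\int|v-p|\,|e_i|f\,dv+\text{sellers' term},
$$

where the sellers' terms are obtained by reflection. Thus $\Delta$ is the expected number of bidders whose outcome differs from their preferred outcome at price $p$. Since equally many buyers and sellers trade,

$$
\Lambda=m\,\mathbb E\max\{v-p,0\}+m\,\mathbb E\max\{p-c,0\}-W.
$$

In the efficient allocation, a buyer with value $v$ wins with probability

$$
\Pr\big[\operatorname{Bin}(m,G(v))>\operatorname{Bin}(m-1,1-F(v))\big],
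$$

where the two variables are independent. At $v=p+\sigma t$, this converges to $\Phi(t)$. By Hoeffding's inequality, it differs from $\mathbf 1_{t>0}$ by $O(e^{-\Omega(t^2)})$. The efficient value of $\Lambda$ therefore tends to $m\sigma^2(f(p)+g(p))/2=\gamma$. Hence

$$
W^*-W=\Lambda-\gamma+o(1). \tag{6}
$$

### 4.3 Ranks and Average Reports

The following device handles ties and asymmetry together. Let $M$ be the average of the $2m$ report distributions, and let $\psi$ be its quantile function.

A report $x$ that is not an atom of $M$ receives the *rank* $M([0,x])$. For an atom, divide the interval from $M([0,x))$ to $M([0,x])$ into a lower part for asks and an upper part for bids, in proportion to their masses. Draw the rank uniformly from the appropriate part.

The ranks are independent, their average distribution is uniform, and sorting them implements the rule of Section 3. Almost surely, a bidder of rank $r$ reports $\psi(r)$. If $\chi_i(r)$ denotes buyer $i$'s winning probability at rank $r$, and $H_i(x)$ her winning probability with bid $x$, then

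$$
H_i(\psi(r)^+)\ge\chi_i(r). \tag{7}
$$

Let $N(r)$ count the ranks below $r$, so that $\mathbb EN(r)=2mr$. Call buyers ranked above $1/2$ and sellers ranked below $1/2$ *provisional winners*. These two groups have the same expected size, denoted by $mq_m$.

Actual and provisional winners differ in at most $R=|N(1/2)-m|$ bidders, and $\mathbb ER^2\le m/2$. In particular, $\mathbb EQ=mq_m+O(\sqrt m)$.

When $q_m>0$, let $\bar a$ and $\bar b$ be the expected sums of the provisionally winning asks and bids, each divided by $mq_m$. Then $\bar a\le\psi(1/2)\le\bar b$.

Whenever buyer $i$ wins, the winning sellers are those among the lowest $m$ of the other reports. Denote this nonempty set by $\mathcal S_i$ and its mean ask by $A_i$. Neither depends on her bid. Define the mean bid $B_j$ faced by seller $j$ by reflection.

Let $\varepsilon_m$ be the largest of all the quantities $\mathbb E|A_i-\bar a|$ and $\mathbb E|B_j-\bar b|$. Since the pairing is random, the payoff of value $v$ from bid $x$ is within $\varepsilon_m$ of

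$$
H_i(x)\big(v-kx-(1-k)\bar a\big). \tag{8}
$$

## 5 The Lower Bound

This section considers a sequence of equilibria with $m\to\infty$. The first two lemmas show that, in a nearly efficient equilibrium, the average report of a bidder's possible partners is almost deterministic.

**Lemma 1.** *If $q_m$ is bounded away from zero, then $\varepsilon_m=O(\sigma)$.*

*Proof.* Let $\mathcal S$ be the set of provisionally winning sellers. Then

$$
mq_m|A_i-\bar a|\le
\Big|\sum_{j\in\mathcal S}(a_j-\bar a)\Big|
+\sum_{j\in\mathcal S\triangle\mathcal S_i}|a_j-\bar a|
+\big||\mathcal S_i|-mq_m\big|\,|A_i-\bar a|. \tag{9}
$$

The first sum has mean zero and consists of independent bounded contributions, one from each seller. Also, $|\mathcal S\triangle\mathcal S_i|\le R+1$ and $\mathbb E(|\mathcal S_i|-mq_m)^2=O(m)$. Each term therefore has expectation $O(\sqrt m)$. Reflection completes the proof. □

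Rescale the ranks by putting $r(z)=\frac12+z\sqrt{q(1-q)/(2m)}$.

**Lemma 2.** *Suppose that $\Delta=O(\sqrt m)$. Then:*

- *(a) $q_m=q+O(\sigma)$, and $\chi_i(r(z))-\Phi(z)\to0$ uniformly in $i$ and $z$.*
- *(b) Both $\bar a$ and $\bar b$ equal $p+O(\sigma)$.*
- *(c) $\varepsilon_m=o(\sigma)$, and $\bar a-o(\sigma)\le\psi(r(z))\le\bar b+o(\sigma)$ for each fixed $z$.*
- *(d) The expected sum of $a_j-p$ over winning sellers is $mq(\bar a-p)+o(\sqrt m)$. The analogous statement holds for winning bids.*

*Proof.* (a) In expectation, at most $\Delta+\mathbb ER=O(\sqrt m)$ bidders have a provisional outcome different from their preferred outcome at price $p$. Hence the probabilities of winning provisionally differ from $q$ by $O(\sqrt m)$ in total absolute value. This proves the first claim.

For fixed $z$, moving the cut from $1/2$ to $r(z)$ changes these probabilities by another $O(\sqrt m)$ in total. Thus $N(r(z))$ has mean $m+z\sqrt{2mq(1-q)}$ and variance $2mq(1-q)+O(\sqrt m)$. Removing one bidder changes the count by at most one. The central limit theorem gives the second claim, and monotonicity makes it uniform in $z$.

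(b) By (5), $\Pi=p\,\mathbb EQ+O(\sqrt m)$. Comparison with the provisional winners gives $\Pi=mq_m(k\bar b+(1-k)\bar a)+O(\sqrt m)$. Therefore

$$
k\bar b+(1-k)\bar a=p+O(\sigma).
$$

By (4), some buyer has $U_i(p)=O(\sigma)$. Put $x=\psi(1/2)$. By (7), her bid $x^+$ would win with probability at least $1/2-o(1)$. Lemma 1 and (8) then give $p-kx-(1-k)\bar a\le O(\sigma)$. Hence $\bar b-x=O(\sigma)$. By reflection, $x-\bar a=O(\sigma)$, and (b) follows.

(c), (d) Fix $z$. The event $N(r(z))\le m-1$ has limiting probability $1-\Phi(z)>0$. On this event, $B_j\ge\psi(r(z))$. Together with reflection, this yields

$$
\bar a-O_z(\varepsilon_m)\le\psi(r(z))\le\bar b+O_z(\varepsilon_m). \tag{10}
$$

Call a bidder *borderline* if her rank lies in the smallest closed interval containing $1/2$ and the $m$th and $(m+1)$st lowest ranks. There are at most $R+2$ such bidders. Let $Y$ be the sum of the distances of their reports from $p$.

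For $z>0$, all borderline ranks lie in $[r(-z),r(z)]$ with limiting probability $2\Phi(z)-1$. On that event, each distance is $O_z(\sigma)$, by (10), (b) and Lemma 1. Applying Cauchy–Schwarz on the complement gives

$$
\mathbb EY\le O_z(1)+O(\sqrt m)\sqrt{2-2\Phi(z)+o(1)}.
$$

Since $z$ is arbitrary, $\mathbb EY=o(\sqrt m)$. This proves (d) and shows that the middle term of (9) has expectation $o(\sqrt m)$.

The first sum in (9) has variance at most

$$
\mathbb E\sum_{j\in\mathcal S}|a_j-\bar a|
=2\,\mathbb E\sum_{j\in\mathcal S}\max\{a_j-\bar a,0\}
\le2m(\bar b-\bar a)=o(m).
$$

The last term has expectation $o(\sqrt m)$ by Cauchy–Schwarz, because $\mathbb E|A_i-\bar a|^2\le\varepsilon_m\to0$. Thus $\varepsilon_m=o(\sigma)$, and (10) completes (c). □

The next lemma extracts a limiting market. For a nondecreasing function $V$, let $\operatorname{supp}dV$ be the closed set of points at which $V$ is not locally constant.

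**Lemma 3.** *Suppose that $\Lambda=O(1)$. Along a subsequence, $(\bar a-p)/\sigma\to\alpha$ and $(\bar b-p)/\sigma\to\beta$, and there are nondecreasing functions $P,V,C$ on $\mathbb R$ with the following properties.*

*(i) $V$ and $C$ are continuous, $wV(z)+(1-w)C(z)=z$, $V\ge\alpha$, and $C\le\beta$.*

*(ii) Define*

$$
\underline P(z)=\frac{\mathbb E[V(Z)\mid Z<z]-(1-k)\alpha}{k},\qquad
\overline P(z)=\frac{\mathbb E[C(Z)\mid Z>z]-k\beta}{1-k}.
$$

*Then $\underline P\le P\le\overline P$. Moreover, $P(z-)=\underline P(z)$ on $\operatorname{supp}dV$, and $P(z+)=\overline P(z)$ on $\operatorname{supp}dC$.*

*(iii) $\mathbb EV(Z)=\mathbb EC(Z)=k\beta+(1-k)\alpha=0$.*

*(iv) For almost every $t$, uniformly over bidders, a buyer of value $p+\sigma t$ wins with limiting probability $\Pr[V(Z)\le t]$. A seller of that cost wins with limiting probability $\Pr[C(Z)\ge t]$.*

*Proof.* Separating the types within distance $\sigma$ of $p$ gives $\Delta\le O(m\sigma)+\Lambda/\sigma=O(\sqrt m)$. Hence Lemma 2 applies.

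*Step 1: Compactness.* Let $D(r)$ count buyers ranked above $r$, and let $S(r)$ count sellers ranked below $r$. Put

$$
P_m(z)=\frac{\psi(r(z))-p}{\sigma},\quad
V_m(z)=\frac{mq-\mathbb ED(r(z))}{m\sigma f(p)},\quad
C_m(z)=\frac{\mathbb ES(r(z))-mq}{m\sigma g(p)}.
$$

These functions are nondecreasing. Since $S(r)-D(r)=N(r)-m$, they satisfy $wV_m+(1-w)C_m=z$. Thus $V_m$ and $C_m$ are uniformly Lipschitz. They are bounded at zero by Lemma 2(a).

By Lemma 2(b), (c) and Helly's selection theorem, there is a subsequence on which the scaled means converge and all three functions converge pointwise. Call the limits $\alpha,\beta,P,V,C$. They satisfy $\alpha\le P\le\beta$.

*Step 2: Best replies.* Set $\pi(z)=kP(z)+(1-k)\alpha$ and

$$
u(t)=\sup_z\Phi(z)\big(t-\pi(z)\big). \tag{11}
$$

This function is convex and vanishes for $t\le\alpha$. Its slope increases to one as $t\to\infty$. Applying (7) and (8) to each $z$ with $t>\pi(z)$ gives, uniformly in $i$,

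$$
U_i(p+\sigma t)/\sigma\ge u(t)-o(1).
$$

For the reverse comparison, truncate $P_m$ to $[\alpha,\beta]$, call the result $\widehat P_m$, and put $\pi_m=k\widehat P_m+(1-k)\alpha$. Let $r(\zeta)$ be the random equilibrium rank of buyer $i$ with value $p+\sigma t$.

Whenever she wins, her bid $b$ is at least $A_i$. On that event,

$$
(b-p)/\sigma\ge\widehat P_m(\zeta)-\big|(A_i-p)/\sigma-\alpha\big|.
$$

Lemma 2 therefore gives, for almost every $t$,

$$
U_i(p+\sigma t)/\sigma\le\mathbb E\big[\Phi(\zeta)(t-\pi_m(\zeta))\big]+o(1).
$$

For every fixed $t'$, one also has

$$
\sup_z\Phi(z)(t'-\pi_m(z))\le u(t')+o(1).
$$

To see this, partition the line into finitely many intervals of arbitrarily small normal measure. The first interval contributes arbitrarily little. On each of the others, bound $\pi_m$ from below by its value at the left endpoint.

Taking $t'=t$ shows that $\Phi(\zeta)(t-\pi_m(\zeta))\to u(t)$ in probability. For any other fixed $t'$, it follows that

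$$
u(t')\ge u(t)+\Phi(\zeta)(t'-t)
$$

up to an error tending to zero in probability. Consequently, for almost every $t$, $\Phi(\zeta)\to u'(t)$ in probability and $X_i(p+\sigma t)\to u'(t)$. Both limits are uniform in $i$.

*Step 3: Identifying $V$.* The bound on $\Lambda$ gives

$$
\frac1m\sum_i\int_{|t|>T}|e_i(p+\sigma t)|\,dt=O(1/T). \tag{12}
$$

By definition,

$$
V_m(z)=\frac1m\sum_i\int\big(\mathbf 1_{t>0}-\Pr[\zeta>z\mid i,t]\big)\frac{f(p+\sigma t)}{f(p)}\,dt.
$$

The integrand is $O_z(|e_i(p+\sigma t)|)$. Indeed, a rank below $r(z)$ loses with probability at least $1-\Phi(z)-o(1)$, and a rank above it wins with probability at least $\Phi(z)-o(1)$.

Step 2 and (12) now give, for all but countably many $z$,

$$
V(z)=\int\big(\mathbf 1_{t>0}-\mathbf 1_{u'(t)>\Phi(z)}\big)\,dt
=\inf\{t:u'(t)>\Phi(z)\}.
$$

Thus $u'$ agrees almost everywhere with the distribution function of $V(Z)$. With reflection, this proves (i) and (iv).

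*Step 4: Prices.* Put $I(z)=\int_{-\infty}^zV\,d\Phi$. Step 3 gives

$$
u(t)=\mathbb E\max\{t-V(Z),0\}=\sup_y\big[\Phi(y)t-I(y)\big].
$$

At $t=V(z)$, the last supremum is attained at $y=z$. Comparison with (11) gives $\Phi(z)\pi(z)\ge I(z)$, which is $P\ge\underline P$.

Suppose that $z$ is the only point at which $V$ takes the value $t$. Then $\Phi(y)t-I(y)$ increases strictly before $z$ and decreases strictly after $z$. Every maximizing sequence in (11) must therefore converge to $z$. It follows that $\Phi(z)\pi(z-)\le I(z)$.

Such points are dense in $\operatorname{supp}dV$, since $V$ is continuous and takes only countably many values more than once. The function $z\mapsto\pi(z-)$ is lower semicontinuous, so the inequality holds throughout the support. Continuity of $\underline P$ and reflection now give (ii).

*Step 5: Budget balance.* Since $1-F(v)=q+O(|v-p|)$, equations (5) and (12) give

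$$
\Pi-p\,\mathbb EQ=-q\sum_i\int e_i\,dv+O(\Lambda)
=mq\sigma\big(\mathbb EV(Z)+o(1)\big).
$$

By Lemma 2(d), the left side equals $mq\sigma(k\beta+(1-k)\alpha+o(1))$. Thus $\mathbb EV(Z)=k\beta+(1-k)\alpha$. Reflection gives the same value for $\mathbb EC(Z)$. By (i), this common value is $\mathbb EZ=0$. □

These conditions appear to allow jumps in $P$, as well as intervals on which only one side submits reports. The next lemma excludes both and determines the limit.

**Lemma 4.** *Conditions (i)–(iii) imply $P=P^*$, $V=V^*$, $C=C^*$ and $k\beta=-(1-k)\alpha=\kappa$.*

*Proof.* The functions $\underline P$ and $\overline P$ are continuous and nondecreasing. Suppose that $(z_1,z_3)$ is a component of the open set $\{\underline P<\overline P\}$.

Take any $y\in(z_1,z_3)\cap\operatorname{supp}dC$. Since $P(y+)>\underline P(y)$, condition (ii) excludes points of $\operatorname{supp}dV$ immediately to the right of $y$. If $\operatorname{supp}dV$ met $(y,z_3)$, it would therefore have a first point $y'$ there. On $(y,y')$, the function $V$ is constant and $C$ increases strictly. Hence $P(y'-)=\overline P(y')>\underline P(y')$, contradicting (ii).

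It follows that, for some $z_2\in[z_1,z_3]$,

$$
C\text{ is constant on }(z_1,z_2),\qquad V\text{ is constant on }(z_2,z_3).
$$

Both $z_1$ and $z_3$ are finite. Indeed, if $z_1=-\infty$, then $V\ge\alpha$ forces $z_2=-\infty$, and $C\le\beta$ then forces $z_3<\infty$. But $\underline P$ is now constant up to $z_3$, so it cannot meet the larger nondecreasing function $\overline P$ there. Reflection excludes $z_3=\infty$.

Use $s=\Phi(z)$ as the variable, and write $s_l=\Phi(z_l)$. Put $I=\int_{-\infty}^zV\,d\Phi$ and $J=\int_z^\infty C\,d\Phi$. Conditions (i) and (iii) give

$$
wI-(1-w)J=-\varphi(z). \tag{13}
$$

The first three derivatives of $-\varphi(z)$ with respect to $s$ are $z$, $1/\varphi(z)$ and $z/\varphi(z)^2$. Consider

$$
\begin{aligned}
h(s)&=k(1-k)s(1-s)(\underline P-\overline P)\\
&=(1-k)(1-s)I-ksJ+\big(k^2\beta-(1-k)^2\alpha\big)s(1-s).
\end{aligned}
$$

This function is continuously differentiable and nonpositive on $(0,1)$. It vanishes at $s_1$ and $s_3$, so $h'(s_1)=h'(s_3)=0$.

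If $s_1<s_2$, then $J$ is affine on $(s_1,s_2)$. By (13),

$$
h'''(s)=\frac{1-k}{w}\cdot\frac{z(1-\Phi(z))-3\varphi(z)}{\varphi(z)^2}<0
$$

there, because $z(1-\Phi(z))<\varphi(z)$. Since $h\le0$ forces $h''(s_1+)\le0$, it follows that $h'(s_2)<0$.

If $s_2<s_3$, then $I$ is affine on $(s_2,s_3)$, and

$$
h'''(s)=\frac{k}{1-w}\cdot\frac{z\Phi(z)+3\varphi(z)}{\varphi(z)^2}>0
$$

there. Since $h''(s_3-)\le0$, it follows that $h'(s_2)>0$.

These conclusions conflict if both intervals are nonempty. If one is empty, then $h'(s_2)=0$, which conflicts with the conclusion for the other. Therefore $\underline P=P=\overline P$ everywhere.

Put $\kappa'=k\beta=-(1-k)\alpha$. Then $I=s(kP-\kappa')$ and $J=(1-s)(\kappa'+(1-k)P)$. Substitution in (13) yields

$$
\theta\big(s-\Phi(z_0)\big)P(z)=\kappa'\big[ws+(1-w)(1-s)\big]-\varphi(z).
$$

At $z=z_0$, the square bracket equals $w(1-w)/\theta$. Hence $\kappa'=\kappa$, and (1) follows. Finally, $V=dI/ds$ gives (2). □

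**Theorem 1.** *Under the assumptions of Section 4, with randomly paired winners, every sequence of equilibria satisfies*

$$
\liminf_{m\to\infty}(W^*-W)\ge L>0.
$$

*Proof.* It suffices to consider a subsequence on which the loss converges to a finite limit. By (6), $\Lambda$ is bounded there, so Lemmas 3 and 4 apply along a further subsequence.

Since $m\sigma^2f(p)=2\gamma w$, Fatou's lemma bounds the limit inferior of the buyers' part of $\Lambda$ from below by

$$
2\gamma w\int|t|\,\big|\Pr[V^*(Z)\le t]-\mathbf 1_{t>0}\big|\,dt
=\gamma w\,\mathbb EV^*(Z)^2.
$$

The corresponding bound for sellers is $\gamma(1-w)\mathbb EC^*(Z)^2$. Equations (3) and (6) finish the proof. □

## 6 Equilibria That Attain the Bound

The game always has an equilibrium without trade, in which all bids are $0$ and all asks are $1$. To show that Theorem 1 is tight, an equilibrium with trade must first be found.

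**Proposition 1.** *If $m\ge2$ and the grid step satisfies $(1-\eta)(2-G(k))>1$, then the grid game has a symmetric equilibrium with trade.*

*Proof.* Forbid the bid $0$ to the highest $\delta$-fraction of buyer types, where $\delta>0$ is sufficiently small.

Map each pair of bid and ask distributions to the pairs induced by permitted best replies. The grid is finite and payoffs are continuous in the distributions. This correspondence therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a symmetric equilibrium of the restricted game.

Bids of at least $\eta$ have positive probability. A seller with cost below $\eta$ can thus earn a positive payoff by asking $\eta$, so this equilibrium has trade.

Suppose that a restricted type $v>\eta$ strictly prefers $0$ to every other bid. The bid $\eta$ gives her a nonnegative payoff, so $H(0)>0$. Since $H$ is nondecreasing, every lower type also strictly prefers $0$. Thus a fraction $1-\delta$ of the buyer types bid $0$.

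Let $\lambda$ be the probability of an ask of $0$. This ask always wins, at a price of at most $k$, so $\lambda\le G(k)$. Zero bids can be paired only with zero asks, so $(1-\delta)H(0)\le\lambda$.

The bid $\eta$ wins whenever all other bids and at least one ask are zero. Hence

$$
H(\eta)\ge(1-\delta)^{m-1}\lambda(2-\lambda)\ge(1-\delta)^m(2-G(k))H(0).
$$

For sufficiently small $\delta$, every restricted value is close enough to one that $H(\eta)(v-\eta)>H(0)$. The bid $\eta$ is then better than $0$, a contradiction. The restriction can therefore be removed. □

Symmetric equilibria may be taken to be pure and nondecreasing. Indeed, if values $v<v'$ use optimal bids $x,x'$, then their optimality conditions give $H(x)\le H(x')$. If $H(x)>0$, this forces $x\le x'$, since otherwise $x'$ would win on the same event at a lower price. Bids that never win can be rearranged among the types making them without changing any payoff or outcome. Sellers are treated by reflection.

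**Lemma 5.** *Every sequence of symmetric equilibria with trade has $\Delta=O(\sqrt m)$.*

*Proof.* *Step 1: The volume is linear.* Suppose that $q_m\to0$ along a subsequence. Then $\mathbb EQ=o(m)$, and (4) gives $U_i(1)\to0$. A buyer of value $1$ can bid $1$ and earn $(1-k)\mathbb E(1-A_i)$. Therefore $A_i\to1$ in probability. By reflection, $B_j\to0$ in probability.

If $Q\ge1$, choose $y$ between the winning asks and the winning bids. The average $A_i$ includes all $Q$ winning asks and at most one other, so $1-A_i\ge(1-y)/2$. Similarly, $B_j\ge y/2$. It follows that $\Pr[Q\ge1]\to0$.

When $Q=0$, the quantities $A_i$ and $B_j$ are the lowest ask and the highest bid. Thus the lowest ask tends to $1$ and the highest bid tends to $0$, both in probability.

Every trade involves a bid of at least $1/2$ or an ask of at most $1/2$. After passing to a subsequence and reflecting if necessary, assume that a bid is at least $1/2$ with probability $\lambda>0$. The preceding paragraph gives $m\lambda\to0$.

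A seller with cost at most $1/4$ can choose an ask in $[1/3,1/2]$. She then wins with probability at least $(1-o(1))m\lambda$ and earns at least $1/12$ whenever she wins. Her equilibrium payoff is therefore $\Omega(m\lambda)$.

With probability $G(1/4)-o(1)$, a seller has such a cost and asks more than $1/2$. Her expected profit from this event is thus $\Omega(m\lambda)$. However, each sale at such an ask requires a bid above $1/2$. By symmetry, she makes such a sale with probability at most $\lambda$. This is a contradiction.

Hence $q_m$ is bounded away from zero, and Lemma 1 gives $\varepsilon_m=O(\sigma)$.

*Step 2: Ties cause little misallocation.* Let $\widehat\chi(s)$ be the winning probability of a buyer whose rank is exceeded by another buyer's rank with probability $s$. She wins exactly when the asks below her outnumber the other bids above her. The probability that a given ask lies below her is at least $q_m$ if $s<q_m$, and at most $q_m$ if $s>q_m$. Hoeffding's inequality gives

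$$
|\widehat\chi(s)-\mathbf 1_{s<q_m}|=O\big(e^{-\Omega(m(s-q_m)^2)}\big). \tag{14}
$$

Index values by $s=1-F(v)$. Call a maximal nondegenerate interval of types with a common bid a *pool*. On a pool, the winning probability $X$ is the average of $\widehat\chi$ over that pool. Elsewhere, $X=\widehat\chi$ almost everywhere.

Suppose that a pool has endpoints $q_m-s_1$ and $q_m+s_2$, with $s_1,s_2>0$. Put $\mu=\min\{s_1,s_2\}$ and $\ell=s_1+s_2$. If there is no such pool, put $\mu=0$. By (14), this pool has $X=(s_1+O(\sigma))/\ell$. Averaging over any other pool preserves the integral of the left side of (14). Therefore

$$
\int_0^1|X-\mathbf 1_{s<q_m}|\,ds\le2\mu+O(\sigma).
$$

Assume that $\mu/\sigma\to\infty$ along a subsequence, and let $x$ be this pool's bid. The probability $H(x^+)$ dominates $\widehat\chi$ throughout the pool and hence tends to one. Integrating (14) over the two parts of the pool gives, for large $m$,

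$$
H(x)\ge\frac{\mu}{2\ell},\qquad H(x^+)-H(x)\ge\frac{\mu}{2\ell}.
$$

Almost every value $v$ in the pool earns a nonnegative payoff and weakly prefers $x$ to $x^+$. Applying (8) to these two comparisons gives

$$
|v-kx-(1-k)\bar a|=O(\sigma\ell/\mu)=o(\ell).
$$

But the pool's values fill an interval of length $\Omega(\ell)$. This contradiction shows that $\mu=O(\sigma)$.

*Step 3: The cut is competitive.* Put $v_m=F^{-1}(1-q_m)$ and $c_m=G^{-1}(q_m)$. Step 2 and (5) give $\Pi=v_m\mathbb EQ+O(\sqrt m)$. Reflection gives $\Pi=c_m\mathbb EQ+O(\sqrt m)$.

Since $\mathbb EQ=\Omega(m)$, it follows that $v_m-c_m=O(\sigma)$. The price $p$ lies between these two numbers, so both equal $p+O(\sigma)$. Step 2 and its reflection now give $\Delta=O(\sqrt m)$. □

**Theorem 2.** *Under the assumptions of Theorem 1, every sequence of symmetric equilibria with trade satisfies $W^*-W\to L$. The expected optimal value of the WDP is*

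$$
(1+o(1))\frac{mq\sigma\kappa}{k(1-k)}=\Theta(\sqrt m).
$$

*In particular, on grids with $\eta=o(1/m)$, the infimum of the loss over all equilibria converges to $L$.*

*Proof.* By Lemma 5, Lemma 2 applies. For $v>(1+p)/2$, equation (4) gives $U_i(v)=v-p+O(\sigma)$. Comparison with (8) shows that the equilibrium bid $x$ of such a value satisfies $kx+(1-k)\bar a\le p+O(\sigma)$. Thus $x\le p+O(\sigma)$.

By monotonicity and reflection, there is a constant $K$ such that, almost surely, all bids are at most $p+K\sigma$ and all asks are at least $p-K\sigma$. Buyers with values below $p-K\sigma$ therefore never win.

Now let $v\ge p+2K\sigma+2\eta$, and let $x$ be its bid. Raising the bid to $x^+$ costs at most $\eta$ on trades already won. Each additional trade yields at least $v-x^+\ge(v-p)/2$. Optimality gives

$$
(v-p)\big(H(x^+)-X(v)\big)\le2\eta.
$$

Since $H(x^+)\ge\widehat\chi(1-F(v))$, it follows that

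$$
(v-p)(1-X(v))\le(v-p)\big(1-\widehat\chi(1-F(v))\big)+2\eta.
$$

Use (14) and $q_m=q+O(\sigma)$. For sufficiently large $T$, buyers with $|v-p|>T\sigma$ contribute at most

$$
O\Big(\int_T^\infty te^{-\Omega(t^2)}\,dt\Big)+2m\eta
$$

to $\Lambda$. The same holds for sellers.

Thus $\Lambda$ is bounded, and its tails vanish as first $m$ and then $T$ tend to infinity. Bounded convergence on $[-T,T]$ can now replace Fatou's lemma in the proof of Theorem 1. Every subsequence consequently has a further subsequence on which the loss tends to $L$, which proves the first claim.

By Lemma 2(d), the expected WDP value is $mq(\bar b-\bar a)+o(\sqrt m)$. Lemma 4 gives $(\bar b-\bar a)/\sigma\to\kappa/(k(1-k))$, proving the second claim. The last claim follows from the first, Proposition 1 and Theorem 1. □

## 7 A Market Whose Inefficiency Does Not Vanish

With independent values, the clearing price is uncertain only on the scale $\sigma$. This section shows that persistent uncertainty can prevent convergence altogether.

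Each bidder still submits one price in $[0,1]$, but the clearing rule is now arbitrary. It may use all reports and randomization to choose any set of disjoint pairs with $a\le b$. This covers every way of resolving ties in the WDP, as well as the heuristics of Özer (2019).

**Theorem 3.** *For every $k\in[0,1]$ and $m\ge2$, there is a private-values market with $m$ bidders on one side and $m+1$ on the other, with types independent conditional on a binary state, such that:*

- *(a) truthful reporting is an efficient equilibrium of the uniform-price $k$-DA;*
- *(b) under pairwise pricing and any clearing rule, every equilibrium has $W<0.9\,W^*$.*

*Proof.* By reflection, assume that $k\ge1/2$. Take $m$ buyers and $m+1$ sellers, each observing only her own type.

- The *low state* has probability $404/504$. Every cost is $0$. Independently, each value is $1$ with probability $1/101$ and $0.01$ otherwise.
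- The *high state* has probability $100/504$. Every cost is $0.99$ and every value is $1$.

Under truthful reporting, the $m$th and $(m+1)$st lowest reports both equal the common cost. This is the uniform price, and all buyers trade. No buyer can purchase for less, and no seller can sell for more. This proves (a).

For (b), multiply all probabilities by $504$. For a given buyer, the events (low state, value $1$), (low state, value $0.01$) and (high state) then have weights $4$, $400$ and $100$. Hence

$$
504\,W^*/m=4+4+1=9.
$$

Fix an equilibrium. Let $x_i$ be buyer $i$'s winning probability when her value is $0.01$. Let $y_i$ and $T_i$ be her winning probability and expected payment in the high state.

The type $0.01$ earns a nonnegative payoff, so its expected payment is at most $0.01x_i$. By imitating this type, the type $1$ obtains a weighted payoff of at least $3.96x_i$ in the low state and a nonnegative payoff in the high state.

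The type $1$ uses the same distribution of bids $b$ in both states. A buyer never pays more than her bid, so $\mathbb Eb\ge T_i$. In the low state, her payoff is at most $1-kb\le1-b/2$. Optimality therefore requires

$$
3.96x_i\le4(1-T_i/2)+100(y_i-T_i).
$$

Sellers of cost $0.99$ occur only in the high state and earn nonnegative payoffs. Thus $\sum_iT_i\ge0.99\sum_i y_i$. If $x$ and $y$ denote the averages of $x_i$ and $y_i$, then

$$
3.96x+0.98y\le4.
$$

Consequently,

$$
504\,W/m\le4+4x+y\le8+0.04x+0.02y\le8.06<0.9\cdot9.\qquad\square
$$

## 8 Discussion and Conclusion

With independent values and random pairing, pairwise pricing does approach efficiency in symmetric equilibria with trade. This supports the qualitative expectation of Özer (2019). However, the rate is $1/m$ rather than $1/m^2$, and no choice of equilibrium improves its leading constant. Since the WDP is solved exactly here, the loss is entirely due to strategic bidding.

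The constant can be small. For uniform distributions and $k=1/2$, numerical integration of (3) gives $L\approx0.0078$. Since $W^*\sim m/4$, the relative inefficiency is asymptotically about $0.031/m$. In contrast, Theorem 3 shows that correlated values can cause a substantial loss that neither market growth nor a different clearing algorithm removes.

Theorem 2 also affects how such a market should be evaluated. Its reported total utility is $\Theta(\sqrt m)$, while its true gains from trade are $\Theta(m)$. Under strategic bidding, the WDP objective thus captures a vanishing fraction of the welfare.

Theorems 1 and 2 do not cover $k\in\{0,1\}$ or pairings that depend on the reported prices, such as pairing the highest bid with the lowest ask. Whether such a pairing can restore the quadratic rate for independent values is left open. Existence of equilibria with trade has been proved only on grids. Copy-specific bids, publicly visible asks and binding spending limits are also outside the present analysis.

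## References

Chatterjee, K. and Samuelson, W. (1983). Bargaining under incomplete information. *Operations Research*, 31(5):835–851.

Cripps, M. W. and Swinkels, J. M. (2006). Efficiency of large double auctions. *Econometrica*, 74(1):47–92.

Gresik, T. A. and Satterthwaite, M. A. (1989). The rate at which a simple market converges to efficiency as the number of traders increases: An asymptotic result for optimal trading mechanisms. *Journal of Economic Theory*, 48(1):304–332.

Jackson, M. O. and Kremer, I. (2002). On the concentration of allocations and comparisons of auctions in large economies. Working paper.

Jackson, M. O. and Swinkels, J. M. (2005). Existence of equilibrium in single and double private value auctions. *Econometrica*, 73(1):93–139.

Jantschgi, S., Nax, H. H., Pradelski, B. S. R., and Pycia, M. (2022). Double auctions and transaction costs. In *Proceedings of the 23rd ACM Conference on Economics and Computation*.

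Muir, E. V. and Borovkov, K. (2016). Approximating welfare in large efficient markets. arXiv:1601.03812.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

Myerson, R. B. and Satterthwaite, M. A. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2):265–281.

Özer, A. H. (2019). A double auction based mathematical market model and heuristics for internet-based secondhand durable good markets. *Computers & Operations Research*, 111:116–129.

Rustichini, A., Satterthwaite, M. A., and Williams, S. R. (1994). Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 62(5):1041–1063.

Satterthwaite, M. A. and Williams, S. R. (2002). The optimality of a simple market mechanism. *Econometrica*, 70(5):1841–1863.

Swinkels, J. M. (1999). Asymptotic efficiency for discriminatory private value auctions. *Review of Economic Studies*, 66(3):509–528.
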